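# Evaluation of Active Feature Acquisition Methods from Unordered Records: Computational Limits under Missingness at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Before an active feature acquisition (AFA) agent is deployed, its cost must be estimated from retrospective records. In static feature settings, these records show which features were acquired, but not in what order. The semi-offline estimators of von Kleist et al. need neither the order nor complete cases, provided that missingness depends only on always observed features. We show that, if learning parity with noise is hard, no polynomial-time method can relax this proviso to general missingness at random (MAR). This holds even when the retrospective policy is known exactly.

The order carries no statistical information. Nevertheless, we construct a linear retrospective policy whose ordered records admit inverse probability weights of at most $1/\epsilon$, while its unordered records can imitate any missing-not-at-random mechanism with positivity $\epsilon$ on a fixed set of features. The minimax error of polynomial-time estimators is exactly $(1-\epsilon)/(2(1+\epsilon))$. It is attained by an estimator that uses neither MAR nor the policy. We also prove an unconditional bound: for a black-box policy that acquires $K$ features, beating this error requires $2^{K-o(K)}$ policy queries, and $2^K$ queries per record suffice.

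## 1 Introduction

A physician typically orders a few tests, reads the results, and then decides which further tests are needed. The patient's file may retain only the final list of results. An AFA agent that is meant to take over these decisions must be evaluated from such files. This task is known as active feature acquisition performance evaluation (AFAPE) [1, 2].

For static features, von Kleist et al. [1] solve AFAPE without knowing the order of acquisitions and without complete cases. Their semi-offline reinforcement learning (RL) estimators assume that missingness depends only on a set $X_o$ of always observed features. We call this *special MAR*. A physician who reacts to the result of an optional test violates special MAR, although her records still satisfy general MAR.

### 1.1 Paper Goal

We ask whether the semi-offline results extend to such a physician. We grant the analyst exact knowledge of her policy. We also assume that inverse probability weighting (IPW) with small weights would work if the order were recorded. Our goal is to determine what can be computed once the order is lost.

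### 1.2 Paper Outline and Contributions

Section 2 reviews related methods, and Section 3 defines the problem. Section 4 collects upper bounds, all based on standard ideas. It shows that dropping the order loses no statistical information.

Section 5 contains the main result. Under the learning parity with noise (LPN) assumption, the best worst-case error of a polynomial-time estimator is exactly

$$\Delta_\epsilon=\frac{1-\epsilon}{2(1+\epsilon)},$$

where $1/\epsilon$ bounds the IPW weights for ordered records. For example, with weights of at most 16, no efficient analyst can tell a misclassification rate of 6% from one of 94%.

The table summarizes the results for a known retrospective policy and $n$ records. Any two of the three relaxations are tractable, and their combination is not.

| General MAR | No order | No complete cases required | Polynomial-time error |
|---|---|---|---|
| yes | no | yes | $O((\epsilon n)^{-1/2})$ |
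| yes | yes | no | $O((\epsilon n)^{-1/2})$ |
| no (setting of [1]) | yes | yes | $O((\epsilon n)^{-1/2})$ |
| yes | yes | yes | $\Delta_\epsilon$, under LPN |

Section 6 proves a nearly tight exponential lower bound for black-box policies, with no hardness assumption. Section 7 discusses the scope of the results.

## 2 Background and Related Methods

### 2.1 Active Feature Acquisition Performance Evaluation (AFAPE)

AFAPE was formulated for time-varying features in [2], where acquisition times are recorded, and for static features in [1]. Recent work on evaluation retains a positivity condition given $X_o$ [3]. Chang et al. [4] replace an unknown order by a random one, which is biased in general [1]. Our results cover every efficient way of filling in the order, and also estimators that never attempt to do so.

### 2.2 Missing Data

*Sequential mechanisms:* Our retrospective policies are the Markov randomized monotone missingness processes of Robins and Gill [5], who already treated the order as a latent variable.

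*Known propensities:* Robins and Ritov [6] show that knowing the propensity score can make an otherwise hopeless estimation problem easy. We show that knowing every stepwise propensity does not suffice computationally.

*MAR versus MNAR:* Every missing-not-at-random (MNAR) model has a MAR counterpart with the same fit [7], but the counterpart generally has a different full-data law. Our construction preserves the law of the original features. The constant $\Delta_\epsilon$ is the half-width of a partial identification interval in the sense of Manski [8].

### 2.3 Computational Lower Bounds

The closest conceptual predecessors are Montanari [9] and Bresler et al. [10]. They show that reducing data to sufficient statistics can make parameter estimation in graphical models intractable.

For missing data, [11, 12] give evidence of statistical-computational gaps for Gaussian estimation under an *unknown MNAR* mechanism, through lower bounds for restricted classes of algorithms. Cryptographic hardness is known for posterior sampling [13] and for exploration in RL [14]. Exponential lower bounds for evaluation under history-dependent logging [15] concern sample size. To our knowledge, no earlier result separates ordered from unordered records of a known MAR policy.

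We borrow the technique of Applebaum et al. [17] for simulating LPN encryptions of key-dependent messages. Our missingness pattern depends on a secret key in a way reminiscent of hinting pseudorandom generators [18].

## 3 Problem Definition

### 3.1 Retrospective Data

The full data $Z=(X^0,X_{(1)},Y)$ consist of free features, $d$ costly features and an always observed label. All variables have finite ranges. The law $P$ of $Z$, called the *population*, is unrestricted.

After acquiring a set $S\subseteq[d]$, the retrospective policy $\pi_\beta(a\mid x^0,S,x_S)$ selects a new feature or stops. This is the form that [1] assumes for AFA agents. Let $R$ be the final set. The *unordered record* is $O=(X^0,Y,R,X_R)$. The *ordered record* $\vec O$ also lists the order of acquisitions.

Given $Z=z$, the probability of acquiring $a^1,\dots,a^K$ and then stopping is

$$\pi_\beta(\mathrm{stop}\mid x^0,S_K,x_{S_K})\prod_{t=1}^K\pi_\beta(a^t\mid x^0,S_{t-1},x_{S_{t-1}}),\qquad S_t=\{a^1,\dots,a^t\}.\tag{1}$$

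Eq. 1 involves only recorded values, so MAR holds for every population.

### 3.2 AFA and Classification Process

A known deterministic agent acquires a set $R'=R'(Z)$, and its classifier incurs a cost $C=C(Z)\in[0,1]$. The target is $J=\mathbb E[C]$. Running the agent on a record reveals whether $R'\subseteq R$ and, if so, reveals $C$.

### 3.3 Assumptions

As in [1], features are static and measured without noise, acquisitions have no direct effect, and records are independent.

*Coverage assumption ($\epsilon$-coverage):* There is a known weight $W(\vec O)\in[0,1/\epsilon]$ that vanishes unless $R'\subseteq R$ and satisfies $\mathbb E[W\mid Z=z]=1$ for all $z$.

Under coverage, the ordered IPW estimator $\hat{\mathbb E}_n[WC]$ is unbiased. Its variance is at most $1/(\epsilon n)$, because $\mathbb E[W^2]\le\mathbb E[W]/\epsilon$. Coverage also implies a quantitative form of semi-offline positivity:

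$$\Pr(R'\subseteq R\mid Z=z)\ge\epsilon\qquad\forall z.\tag{2}$$

Let $\kappa$ be a size parameter. A quantity is *negligible* if it is $\kappa^{-\omega(1)}$. Two sequences of distributions are *indistinguishable* if the acceptance probabilities of every polynomial-size circuit family differ negligibly between them. Only Section 5 uses the following standard assumption [16, 17].

*LPN assumption:* There is a constant $\tau\in(0,1/2)$ such that any polynomial number of pairs $(a,\langle a,s\rangle\oplus\xi)$ are indistinguishable from uniform bits. The pairs share a uniform secret $s\in\mathbb F_2^\kappa$. Each pair has an independent uniform $a\in\mathbb F_2^\kappa$ and independent noise $\xi\sim\mathrm{Bernoulli}(\tau)$.

### 3.4 Problem Definition: Efficient AFAPE

An *efficient problem* is a sequence, indexed by $\kappa$, of retrospective policies, agents, classifiers and weights. The data have polynomial bit length, and all these objects are computable in polynomial time.

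An *efficient estimator* is a family of randomized polynomial-size circuits that read polynomially many unordered records. It may depend arbitrarily on the problem. We study

$$e^*(\epsilon)=\sup_{\substack{\text{efficient problems}\\ \text{with }\epsilon\text{-coverage}}}\ \inf_{\text{efficient }\hat J}\ \limsup_{\kappa\to\infty}\ \sup_P\ \mathbb E|\hat J-J|.$$

## 4 Estimation from Unordered Records

### 4.1 Resampling the Order

A *policy query* returns the action distribution of $\pi_\beta$ at one chosen state.

**Proposition 1** (The order carries no statistical information). *From an unordered record with $|R|=K$, one can sample the order from its conditional law given $(O,Z)$ using $2^K$ policy queries. Under $\epsilon$-coverage, $n$ unordered records therefore allow error at most $(\epsilon n)^{-1/2}$.*

*Proof.* We use dynamic programming over subsets [19] and suppress the recorded values in the notation. Set $F(R)=\pi_\beta(\mathrm{stop}\mid R)$ and

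$$F(S)=\sum_{i\in R\setminus S}\pi_\beta(i\mid S)\,F(S\cup\{i\}),\qquad S\subsetneq R.$$

Starting from $\emptyset$, add $i\in R\setminus S$ with probability $\pi_\beta(i\mid S)F(S\cup\{i\})/F(S)$. The probability of an order telescopes to Eq. 1 divided by $F(\emptyset)=\Pr(R\mid Z)$. The resampled record thus has the law of $\vec O$, and ordered IPW applies. ∎

### 4.2 Two Tractable Settings

**Proposition 2** (Complete cases or special MAR). *Suppose that either (a) $\Pr(R=[d]\mid Z=z)\ge\epsilon$ for all $z$, or (b) the law of $R$ given $Z=z$ depends only on $x_o$, and Eq. 2 holds. Then there is an unbiased estimator with variance at most $2/(\epsilon n)$ that simulates $\pi_\beta$ once per record on average.*

*Proof.* Let $S^*=[d]$ in case (a) and $S^*=R'$ in case (b). Put $\rho=\Pr(S^*\subseteq R\mid Z)\ge\epsilon$. A record with $S^*\not\subseteq R$ contributes zero.

For any other record, fill in the missing values arbitrarily. Rerun $\pi_\beta$ until its final set contains $S^*$, and contribute $LC$, where $L$ is the number of runs. In both cases, $L$ is geometric with success probability $\rho$.

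Given $Z$, the contribution has mean $C$ and second moment at most $\rho\cdot2/\rho^2\le2/\epsilon$. The expected number of runs is $\rho\cdot1/\rho=1$. ∎

### 4.3 An Estimator That Ignores the Policy

**Proposition 3** (Shrinkage estimator). *Under Eq. 2 alone, the estimator*

$$J_{\textit{Shrink}}=\frac12+\frac{2}{1+\epsilon}\,\hat{\mathbb E}_n\!\left[\mathbb I(R'\subseteq R)\left(C-\tfrac12\right)\right]$$

*satisfies $\mathbb E|J_{\textit{Shrink}}-J|\le\Delta_\epsilon+n^{-1/2}$.*

*Proof.* Let $\rho=\Pr(R'\subseteq R\mid Z)\in[\epsilon,1]$. The bias is $\mathbb E[(2\rho/(1+\epsilon)-1)(C-\frac12)]$, which is at most $\Delta_\epsilon$ in absolute value. Each scaled summand lies in $[-1,1]$, so the variance is at most $1/n$. ∎

The next two sections show that this crude estimator is optimal in the worst case when computation is limited.

## 5 Limits for Known Retrospective Policies

### 5.1 Problem Reformulation

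Fix $m$ binary *core features* $V$ and a label $Y$. An *$\epsilon$-model* consists of a law of $(V,Y)$ and an arbitrary, possibly MNAR, mechanism $\mu(r\mid v,y)$ on subsets $r\subseteq[m]$, with $\mu([m]\mid v,y)\ge\epsilon$. Its *core record* consists of $Y$, the observed set and the observed values.

We call a policy *linear* if it chooses uniformly among the available actions of highest score. Each score must be affine in the free features, the acquisition indicators $r_i$ and the products $r_ix_i$.

**Theorem 4** (One MAR policy imitates every MNAR model). *Fix $m$ and a dyadic rational $\epsilon\in(0,1)$. For each $\kappa$, one can construct in polynomial time a linear policy $\pi_\beta$ on the core features and polynomially many auxiliary binary features, with the following properties.*

1. *Every agent that uses only core features has $\epsilon$-coverage, with a polynomial-time weight.*
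2. *Under LPN, every $\epsilon$-model extends to a population with the same law of $(V,Y)$, for which polynomially many unordered records are indistinguishable from independent copies of*
$$(\text{core record of the model},\ \text{independent noise}).$$
*The law of the noise does not depend on the model.*

The idea is that the physician first runs a random screening panel. She then follows up on exactly those tests that are misleading for this patient. The screening results identify a hidden trait vector. Once they are pooled with the follow-up results, the two signals cancel exactly.

### 5.2 The Population and the Retrospective Policy

Given an $\epsilon$-model, generate each patient independently as follows.

- Draw $(V,Y)$ from the model. Draw a set $M\subseteq[m]$ from
$$\nu(r\mid V,Y)=\frac{\mu(r\mid V,Y)-\epsilon\,\mathbb I(r=[m])}{1-\epsilon}.$$
- Draw a uniform *trait vector* $s\in\mathbb F_2^\kappa$ and independent *fault flags* $e_{ij}\sim\mathrm{Bernoulli}(1/3)$ for $i,j\in[\kappa]$. The costly *tests* are $T_{ij}=s_i\oplus e_{ij}$.
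- List the flags and the membership bits of $M$ as $b_1,\dots,b_{\kappa^2+m}$. The free features $X^0$ are the pairs
$$(a_{gl},y_{gl}),\qquad y_{gl}=\langle a_{gl},s\rangle\oplus b_g\oplus\xi_{gl},\qquad g\le\kappa^2+m,\ l\le\kappa,\tag{3}$$
with independent uniform $a_{gl}$ and independent $\xi_{gl}\sim\mathrm{Bernoulli}(\tau)$.

The physician uses the following public procedure, which does not depend on the model. Ties in majority votes are resolved as 0.

1. *Screening.* Acquire each test independently with probability $1/2$. Let $\hat s_i$ be the majority of the screened results in row $i$.
2. *Follow-up.* Let $\hat b_g$ be the majority over $l$ of $y_{gl}\oplus\langle a_{gl},\hat s\rangle$. These bits define $\hat e$ and $\hat M$. Acquire every remaining test with $\hat e_{ij}=1$.
3. *Core acquisition.* With probability $\epsilon$, acquire all core features. Otherwise, acquire those in $\hat M$.

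This procedure remembers which tests it screened. The following lemma puts it into the form required in Section 3.1.

**Lemma 5** (Linear implementation). *Any polynomial-time acquisition procedure on binary features that uses fair coins can be implemented by a linear policy with polynomially many constant-valued bookkeeping features. All bookkeeping features are acquired in every run, and their order reveals the coins.*

We defer the proof to Appendix A. The bookkeeping features add only a constant to the unordered record, so we omit them below.

### 5.3 Proof of Theorem 4

*Coverage.* The ordered record determines $\hat M$. Set

$$W=\frac{\mathbb I(\text{all core features are recorded})}{\epsilon+(1-\epsilon)\,\mathbb I(\hat M=[m])}.$$

The denominator is the probability of the event in the numerator, given $Z$ and the screening coins. Hence $W\le1/\epsilon$ and $\mathbb E[W\mid Z=z]=1$. This holds for every $z$, including values that do not have the form described in Section 5.2.

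*Step 1: Decoding succeeds.* Score a test $+1$ if it is screened and correct, $-1$ if it is screened and faulty, and $0$ otherwise. The mean score is $1/3-1/6=1/6$. By Hoeffding's inequality,

$$\Pr(\hat s\ne s\text{ or }\hat b\ne b)\le\kappa e^{-\kappa/72}+(\kappa^2+m)e^{-2(1/2-\tau)^2\kappa}.$$

At negligible cost in total variation, we may therefore replace $\hat e,\hat M$ by $e,M$. The core features are then acquired according to $\epsilon\delta_{[m]}+(1-\epsilon)\nu=\mu$.

*Step 2: The recorded tests are uniform.* Let $w_{ij}\in\{0,1,?\}$ be the recorded entry for $T_{ij}$. There are three cases.

| Case | Probability | $w_{ij}$ |
|---|---|---|
| Faulty, hence always acquired | $1/3$ | $s_i\oplus1$ |
| Correct and screened | $1/3$ | $s_i$ |
| Correct and not screened | $1/3$ | $?$ |

Thus $w$ has independent uniform entries, whatever the value of $s$. Let $\Gamma$ collect $w$, $V$, $Y$, $M$ and the coin of the core acquisition. Given $\Gamma$, the secret $s$ is uniform, and the $a_{gl}$ and $\xi_{gl}$ retain their independent laws. Moreover, $w$ is independent of the core record.

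*Step 3: The free features look uniform.* Given $\Gamma$, we have $e_{ij}=0$ if $w_{ij}=\,?$, and $e_{ij}=s_i\oplus w_{ij}$ otherwise. The bits of $M$ are constants. Hence

$$b_g=\langle u_g,s\rangle\oplus c_g,$$

where the vector $u_g$ and the bit $c_g$ are determined by $\Gamma$.

Following [17], take challenge pairs $(a'_{gl},y'_{gl})$ independent of $\Gamma$, and set

$$a_{gl}=a'_{gl}\oplus u_g,\qquad y_{gl}=y'_{gl}\oplus c_g.$$

If the challenge consists of LPN samples, then $a_{gl}$ is uniform and

$$y_{gl}=\langle a_{gl}\oplus u_g,s\rangle\oplus\xi_{gl}\oplus c_g=\langle a_{gl},s\rangle\oplus b_g\oplus\xi_{gl}.$$

This is exactly the conditional law of Eq. 3 given $\Gamma$. If the challenge is uniform, then $X^0$ is uniform and independent of $\Gamma$.

The rest of the record is a function of $\Gamma$. Consider a circuit that distinguishes one record from an independent triple (core record, uniform $w$, uniform $X^0$). After fixing the best value of $\Gamma$, it distinguishes LPN samples from uniform bits with at least the same advantage. This advantage is therefore negligible.

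*Step 4: Many records.* Replace the $n$ independent records one at a time. An advantage $\alpha$ on $n$ records gives an advantage of at least $\alpha/n$ on one record, after fixing the others. Since $n$ is polynomial, $\alpha$ is negligible. ∎

### 5.4 Estimation

We use a standard two-point inequality. For two hypotheses with targets $J_0<J_1$, every estimator satisfies

$$\begin{aligned}\max_{\theta\in\{0,1\}}\mathbb E_\theta|\hat J-J_\theta|&\ge\frac12\int_{J_0}^{J_1}\left[\Pr\nolimits_0(\hat J>t)+\Pr\nolimits_1(\hat J\le t)\right]dt\\&\ge\frac{J_1-J_0}{2}\left(1-\sup_t\left|\Pr\nolimits_1(\hat J>t)-\Pr\nolimits_0(\hat J>t)\right|\right).\end{aligned}\tag{4}$$

**Corollary 6** (MNAR ambiguity persists for every agent). *Assume LPN, and fix any agent and classifier on the core features. Suppose two $\epsilon$-models have the same law of core records and targets $J_0<J_1$. Under the policy of Theorem 4, every efficient estimator has error at least $(J_1-J_0)/2-\kappa^{-\omega(1)}$ on one of the two corresponding populations.*

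*Proof.* Both datasets are indistinguishable from the same distribution. Thresholding an efficient estimator gives a polynomial-size circuit, so the supremum in Eq. 4 is negligible. ∎

**Theorem 7** (Exact minimax error of efficient AFAPE). *Under LPN, for every dyadic rational $\epsilon\in(0,1)$,*

$$e^*(\epsilon)=\frac{1-\epsilon}{2(1+\epsilon)}.$$

*The lower bound holds for a known linear retrospective policy and an agent that acquires one binary feature. It holds even if the population is known to be one of two explicit distributions.*

*Proof.* Proposition 3 with $n=\kappa$ gives the upper bound.

For the lower bound, take $m=1$ and $Y=0$. The agent acquires $V$ and predicts $V$, so $C=V$. For $\theta\in\{0,1\}$, define an $\epsilon$-model by

$$U\sim\mathrm{Bernoulli}\!\left(\frac{\epsilon}{1+\epsilon}\right),\qquad V=U\oplus\theta,\qquad\Pr(V\text{ recorded}\mid U)=\begin{cases}1&U=1,\\ \epsilon&U=0.\end{cases}\tag{5}$$

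In both models, each of the two values of $V$ appears in the record with probability $\epsilon/(1+\epsilon)$. The core records thus have the same law. The targets are $J_0=\epsilon/(1+\epsilon)$ and $J_1=1/(1+\epsilon)$, and Corollary 6 applies. ∎

**Remark 8** (Logistic policies). The scores in Appendix A are multiples of $1/2$. Replace their maximization by a softmax of $\kappa$ times the scores. For every $z$, this changes the law of an ordered record by at most $(d+1)^2e^{-\kappa/2}$ in total variation. The separation therefore persists, up to negligible terms, for a multinomial logistic policy under which every missingness pattern has positive probability.

**Remark 9** (The failure cannot be diagnosed from the records). In the example of Theorem 7, the records are indistinguishable from data missing completely at random, with $V$ a fair coin. No efficient test of special MAR based on the records has power non-negligibly above its level.

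## 6 Limits for Black-Box Retrospective Policies

We now allow unlimited computation and count only policy queries. Queries may be adaptive and may concern arbitrary states.

**Theorem 10** (Dynamic programming is nearly optimal). *Fix $\epsilon\in(0,1)$ and $c\ge1$. For all large $K$, there is a finite family of retrospective policies on $d\le K^2$ costly features with the following properties.*

1. *Each policy acquires at most $K$ features and gives $\epsilon$-coverage to the one-feature agent of Theorem 7. The weight is computed from an ordered record with one policy query.*
2. *The joint missingness pattern of all features other than $V$ depends only on $X^0$.*
3. *Every estimator that uses $n\le2^{cK}$ unordered records and at most $q$ policy queries has, for some policy in the family and some population,*
$$\mathbb E|\hat J-J|\ge\Delta_\epsilon\left(1-(q+1)\,2^{-K+O_c(K/\log^2K)}\right).$$

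We defer the proof to Appendix B. It hides one bit of the policy's memory near the middle of the lattice of subsets of $R$.

For any fixed accuracy $0<\delta<\Delta_\epsilon$, the theorem requires $2^{K-o(K)}$ queries. Proposition 1 attains this accuracy with $2^K\lceil1/(\epsilon\delta^2)\rceil$ queries. With ordered records, $\lceil1/(\epsilon\delta^2)\rceil$ queries suffice. By property 2, this gap appears as soon as a single feature is exempt from special MAR.

## 7 Discussion and Future Work

*1) Can imputation or double robustness avoid the bound?* Theorem 7 covers all polynomial-time versions of these methods, including the training of their nuisance models. Even a correctly specified model containing just two populations does not help. Our populations are artificial, however, and we make no claim that clinical data resemble them.

*Conclusion:* An efficient extension of [1] to general MAR needs restrictions beyond positivity and correct specification.

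*2) Is a hardness assumption needed for explicit policies?* Up to negligible error, an efficient policy can be run from polynomially many fair coins. Given a record, these coins are uniform over the strings that reproduce it, and such strings can be recognized in polynomial time. If P = NP, they can be sampled efficiently [20], which gives $e^*(\epsilon)=0$.

*Conclusion:* An unconditional version of Theorem 7 would separate P from NP. We leave open whether one-way functions can replace LPN.

*3) What should be stored?* Proposition 1 might suggest that the order can be discarded. Theorems 7 and 10 show the possible cost of doing so, even when the policy itself is archived.

*Conclusion:* Systems that acquire features adaptively should store the order of acquisitions or the weights needed for later evaluation.

## 8 Conclusion

We studied how far evaluation without acquisition orders and without complete cases extends beyond special MAR. For a known sequential policy with coverage, the extension is statistically possible at the parametric rate. Under LPN, however, no efficient method improves in the worst case on the error achievable under arbitrary MNAR missingness with the same positivity. For black-box policies, summing over all subsets of the recorded features is optimal up to a subexponential factor.

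## Appendix A: Proof of Lemma 5

Unroll the procedure into a straight-line program of polynomial length $L$. Step $t$ produces a bit $v_t$ and has one of four types.

- *Coin:* $v_t$ is a fair coin.
- *Gate:* $v_t=\mathrm{NAND}(v_j,v_{j'})$ for some $j,j'<t$.
- *Load:* $v_t$ is a free feature or the current value of $r_ix_i$.
- *Acquire $i$* (with $t\ge2$): $v_t=v_{t-1}$. If this bit is 1, feature $i$ is acquired, unless it already has been.

An adaptively chosen acquisition is represented by one conditional acquisition step for each feature. Let $\mathcal T_i$ be the set of acquisition steps for feature $i$.

Introduce bookkeeping features $(t,0)$ and $(t,1)$ with acquisition indicators $r_{t,0}$ and $r_{t,1}$. Write $D_t=r_{t,0}+r_{t,1}$ and $D_0=1$. For the four step types, respectively, let $g_t$ be

$$0,\qquad\tfrac32-r_{j,1}-r_{j',1},\qquad(\text{the loaded variable})-\tfrac12,\qquad r_{t-1,1}-\tfrac12.$$

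Always $g_t\in[-\frac12,\frac32]$. Define the affine scores

$$\begin{aligned}\mathrm{score}(t,b)&=10(D_{t-1}-D_t)+b\,g_t,\\ \mathrm{score}(i)&=20\Big(\sum_{t\in\mathcal T_i}(r_{t-1,1}-r_{t,1})-LD_L\Big)-5,\\ \mathrm{score}(\mathrm{stop})&=-3.\end{aligned}$$

**Step $t\le L$.** Suppose inductively that the acquired bookkeeping features are exactly $(u,v_u)$ for $u<t$. Then $D_L=0$.

The features $(t,0)$ and $(t,1)$ score in $[9.5,11.5]$, and all other bookkeeping features score at most $1.5$. In $\mathrm{score}(i)$, the terms of past steps vanish because these steps copy their input. The terms of future steps are zero as well. Hence feature $i$ scores $15$ if $t\in\mathcal T_i$ and $v_{t-1}=1$, and scores $-5$ otherwise.

The policy therefore first performs any required acquisition. It then acquires $(t,v_t)$, as determined by the sign of $g_t$, or by a fair tie-break for a coin. This continues the induction.

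**After step $L$.** Now $D_t\ge1$ for all $t$, so every original feature scores at most $-5$. Any remaining bookkeeping feature $(t,b)$ has $D_t=1$ and scores at least $-\frac12$. The policy acquires all of these and then stops. The first acquired member of each pair reveals $v_t$. ∎

## Appendix B: Proof of Theorem 10

### B.1 Construction

Let $k=K-3$. Let $\ell$ be the smallest positive integer of the same parity as $k$ with $N:=k^\ell\ge4^{cK+k}$. Then $\ell=O_c(k/\log k)$ and $N\ge n^24^k$. Put $h=(k-\ell)/2$.

The free feature is an identifier $I\in[N]$. The costly features are $V$, two constant bookkeeping features $f_0,f_1$, and a $k\times k$ grid of features with values in $[N]$. A *pattern* is a set of grid features with at most one in each row. It is *full* if it has size $k$. A *random extension* of a pattern is a uniform feature from the rows that it does not meet.

For each $I$, draw the following table entries independently:

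- a random extension $H_I(\sigma)$ for each pattern with $h\le|\sigma|<h+\ell$;
- a fair bit $B_I(\sigma)$ for each pattern with $|\sigma|=h+\ell$;
- two uniform arrays $t_{I,0},t_{I,1}\in[N]^{k\times k}$.

For $|\sigma|=h$, let $\sigma^+$ result from $\ell$ successive extensions by $H_I$. For a full pattern $\omega$, let $b_I^*(\omega)=B_I(\sigma^+)$, where $\sigma$ is the first pattern of size $h$, in a fixed enumeration, with $\sigma^+\subseteq\omega$. Set $b_I^*(\omega)=0$ if there is none.

For values $x$ on $\omega$, define $G_I(\omega,x)=b_I^*(\omega)\oplus u$, where $u$ is the smallest bit with $x=t_{I,u}|_\omega$. Set $G_I(\omega,x)=0$ if neither array matches.

When the acquired grid features form a pattern $\sigma$, the policy acts as follows.

1. *None of $f_0,f_1,V$ is acquired.* If $|\sigma|<h$, acquire a random extension. If $h\le|\sigma|<h+\ell$, acquire $H_I(\sigma)$. If $|\sigma|=h+\ell$, acquire $f_{B_I(\sigma)}$.
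2. *Of these three, only $f_b$ is acquired.* If $|\sigma|<k$, acquire a random extension. If $\sigma$ is full, acquire $V$ with probability $1$ when $b\oplus G_I(\sigma,x_\sigma)=1$, and with probability $\epsilon$ otherwise. With the remaining probability, acquire $f_{1-b}$.
3. *Of these three, exactly $f_b$ and $V$ are acquired.* Acquire $f_{1-b}$.

In every other state, the policy stops.

Each run acquires a full pattern, both bookkeeping features and possibly $V$. Let $W$ be the indicator that $V$ is recorded, divided by its acquisition probability in rule 2. This proves property 1. Property 2 holds because the choice of grid features ignores their values.

A policy query can be answered from at most one entry of $H$, $B$ or $G$. We may therefore give the estimator $q$ direct queries to these tables.

Under hypothesis $\theta$, the population has uniform $I$, an independent pair $(U,V)$ as in Eq. 5, grid values $t_{I,U}$ and label $Y=0$. For all tables, the targets satisfy $J_1-J_0=2\Delta_\epsilon$. We bound the risk averaged over the random tables.

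### B.2 An Ideal Experiment

Draw tables $H',B',t$ as above, and uniform distinct identifiers $I_1,\dots,I_n$. For each $j$, independently draw $U_j$, a uniform full pattern $\omega_j$, a uniform ordering $o_j$ of $\omega_j$, and a fair bit $\zeta_j$.

Record $j$ contains $I_j$, the pattern $\omega_j$, the values $x_j=t_{I_j,U_j}|_{\omega_j}$ and both bookkeeping features. It contains $V_j=U_j\oplus\theta$ with the probability given in Eq. 5. Queries are answered from $H'$, $B'$ and a table $G'$ that equals $\zeta_j$ at $(I_j,\omega_j,x_j)$ and zero elsewhere.

The values $x_j$ are uniform and independent of the $U_j$. The recorded entry for $V_j$ has the same law under both hypotheses. Hence the law of the estimator's ideal view does not depend on $\theta$.

### B.3 Coupling

We use an identical-until-bad argument [21]. In the real experiment, two identifiers coincide with probability at most $n^2/N$. We condition on distinct identifiers and obtain the real tables from the ideal ones in two steps.

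- At each prefix of $o_j$ of size $h,\dots,h+\ell-1$, overwrite $H'_{I_j}$ with the next element of $o_j$.
- At the prefix of size $h+\ell$, overwrite $B'_{I_j}$ with $\zeta_j\oplus U_j$.

This gives the correct joint law of tables and orders. Indeed, if the real tables are sampled as each run proceeds, every grid acquisition is a fresh random extension. The visited entry of $B$ is a fresh fair bit, and all unvisited entries remain independent.

Consider four bad events.

**(a)** For some $j$, an $\ell$-step path of $H'_{I_j}$ that starts at an $h$-subset of $\omega_j$ stays inside $\omega_j$. Each step stays inside with conditional probability $1/k$. This event has probability at most $n2^k/N$.

**(b)** For some $j$, the arrays $t_{I_j,0}$ and $t_{I_j,1}$ agree on $\omega_j$. This has probability at most $n/N$.

**(c)** In the ideal run, a query hits an overwritten entry. Given the patterns $\omega_j$, the ideal view is independent of the orderings $o_j$. A fixed set of size $i\in[h,k-h]$ is a prefix of $o_j$ with probability at most $1/\binom ki\le1/\binom kh$. Each query concerns at most one record, so this event has probability at most $q/\binom kh$.

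**(d)** In the ideal run, a query to $G$ at an unrecorded point $(I,\omega,x)$ satisfies $x=t_{I,u}|_\omega$ for some $u$. Such a match must include an array entry that appears in no record. Given the ideal view and the $U_j$, these entries are uniform. This event has probability at most $2q/N$.

Outside (a), every $\ell$-step path of $H_{I_j}$ inside $\omega_j$ uses an overwritten entry, and it then follows $o_j$. The path along $o_j$ is itself such a path. Therefore $b^*_{I_j}(\omega_j)=\zeta_j\oplus U_j$.

Outside (a) and (b), it follows that $G_{I_j}(\omega_j,x_j)=\zeta_j$. The bit used in rule 2 is then $(\zeta_j\oplus U_j)\oplus\zeta_j=U_j$, so the real and ideal records can be coupled to coincide. Outside (c) and (d) as well, all query answers coincide.

Under either hypothesis, the real and ideal views thus differ in total variation by at most

$$\frac{n^2+n2^k+n+2q}{N}+\frac q{\binom kh}\le\frac{2(q+1)}{\binom kh},$$

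where we used $N\ge n^24^k$. By Eq. 4, the worst-case error is at least $\Delta_\epsilon\big(1-4(q+1)/\binom kh\big)$.

Finally, the binary entropy satisfies $H_2(p)\ge4p(1-p)$, so

$$\binom kh\ge\frac{2^{kH_2(h/k)}}{k+1}\ge\frac{2^{k-\ell^2/k}}{k+1}=2^{K-O_c(K/\log^2K)}.$$

This proves property 3. ∎
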